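# Fixed-size SignReLU neural networks and the limit of their approximation ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network usually has to grow when more accuracy is demanded of it. Li, Feng and Zhou showed that SignReLU networks avoid this growth when the target is a rational network or a ReLU network. We determine how far their results extend. A continuous function on a cube can be approximated arbitrarily well by SignReLU networks of fixed size if and only if it is piecewise rational. Two hidden layers always suffice, and one does not. The pieces may be curved and singular, and the convergence is in $C^k$ whenever the target is $C^k$. On every partition, once the degree of the pieces dominates that of the partition, two hidden layers also attain the optimal order of size among all depths. Every other continuous semialgebraic function has optimal size $\Theta(\ln\ln\varepsilon^{-1})$ at accuracy $\varepsilon$.

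keywords: SignReLU activation, Fixed-size approximation, Piecewise rational functions, Lower bounds

## 1 Introduction

**Approximation theory** measures a neural network by the number of weights it needs to reach a given accuracy. For a few targets this number stays bounded as the error tends to zero. Such targets are the building blocks of other constructions, and which functions they are depends on the activation.

We consider networks
$$
\Phi=\mathcal A_{\mathcal L+1}\circ\rho\circ\mathcal A_{\mathcal L}\circ\cdots\circ\rho\circ\mathcal A_1,
$$
where the $\mathcal A_i$ are affine maps and the SignReLU function
$$
\rho(t)=\begin{cases}t,&t\ge0,\\[2pt] \dfrac{t}{1-t},&t<0,\end{cases}
$$
acts coordinatewise. The depth $\mathcal L$ counts hidden layers, the width $\mathcal W$ is the largest number of neurons in a hidden layer, and the size $\mathcal N$ counts nonzero weights and biases.

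Li, Feng and Zhou [1] proved that these networks have exact product and division gates. They realized univariate rational functions of degree $n$ with depth and size $O(n)$, and rational networks with a constant-factor overhead. They also approximated any ReLU network arbitrarily well without enlarging it [1, Lemmas 1–3, Theorem 1]. These accuracy-independent bounds are the basis of their comparison of the three activations. We ask which other functions admit such bounds, what depth and size they need, and what happens just outside this class.

### 1.1 Related work

The activation of Shen, Yang and Zhang [2] agrees with $\rho$ on the negative axis and approximates every continuous function at fixed size. Most standard activations cannot do this [3]. Their fixed-size networks can nevertheless have limits that are not networks of that size [4]. For suitable activations, known limits include polynomials [5] and ReLU networks [6]. We know of no earlier description of all continuous limits for SignReLU.

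Exact representation of piecewise polynomials is a neighboring problem. He and Xu [7] represent Lagrange finite elements using ReLU and its square, and [8] obtains optimal depths using powers of ReLU, including the step function. Delzell [9] expresses piecewise rational functions through maxima and minima of rational functions, at the points where these are all defined. We allow limits instead of exact formulas. In return we treat curved pieces, vanishing denominators and higher derivatives, with two hidden layers and no exceptional set.

Rational networks need size of order $\ln\ln\varepsilon^{-1}$ to approximate ReLU [10]. The same order suffices for $p$th roots [11], and its cube suffices for several smooth activations [12]. Renegar [13] obtained the order $\ln\ln\varepsilon^{-1}$ for approximating polynomial roots by algorithms that branch.

Our positive results have the following form, where $\Omega=[-1,1]^d$. All proofs are in the Appendix.

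**Form of fixed-size approximation.** A function $f$ is a *$C^k$-limit* of networks with given bounds on depth, width or size if, for every $\varepsilon>0$, some network $\Phi$ within those bounds belongs to $C^k(\Omega)$ and satisfies $\|f-\Phi\|_{C^k}\le\varepsilon$.

**Contributions.** First, we identify the fixed-size limits and reach all of them with two hidden layers (Theorem 1). Then we find the optimal order of size on a given partition (Theorem 2), and obtain linear size on arbitrary simplicial meshes (Theorem 3). Two examples show that neither the second layer nor the passage to a limit can be removed (Proposition 2). Finally, we determine the optimal order of size for every continuous semialgebraic function (Theorem 4).

### 1.2 Notations

Throughout, $k\ge0$ is an integer, $t_+=\max\{t,0\}$, and $\Pi_n$ is the space of real polynomials in $d$ variables of total degree at most $n$. We put $\|f\|_{C^k}=\max_{|\alpha|\le k}\|D^\alpha f\|_\infty$, with suprema over $\Omega$. The least size of a network with $\|f-\Phi\|_\infty\le\varepsilon$ is denoted by $\mathcal N(f,\varepsilon)$. Positive constants $c,C$ may change from line to line.

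A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

## 2 Theoretical results for piecewise rational functions

Let $\mathbf g=(g_1,\dots,g_m)$ be nonzero polynomials and put $h=g_1\cdots g_m$. The *cells* of $\mathbf g$ are the nonempty subsets of $(-1,1)^d$ obtained by prescribing a strict sign for every $g_j$. Their number is denoted by $M$.

For $n\ge\max\{1,\deg h\}$, define the linear space
$$
\mathcal R(\mathbf g,n)=\{f\in C(\Omega):\ hf\text{ agrees on each cell with a member of }\Pi_n\}.
$$
A continuous function is *piecewise rational* if it lies in one of these spaces. Equivalently, it is given by finitely many rational formulas on semialgebraic sets with dense union. Denominators may vanish on the boundaries of these sets.

### 2.1 Basic properties of SignReLU neural networks

The first lemma restricts what a network can compute.

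**Lemma 1.** *Let $\Phi$ have size at most $N$. Then $\mathbb R^d$ is covered by at most $2^N$ closed sets $E_a$, each defined by at most $N$ inequalities of degree at most $2^N$, such that*
$$
\Phi=p_a/q_a\quad\text{and}\quad q_a>0\quad\text{on }E_a,\qquad p_a,q_a\in\Pi_{2^N}.
$$

The next lemma says that the second hidden layer can test a sign, multiply and divide at the same time. Composing the gates of [1] would use separate layers for these operations.

**Lemma 2.** *Let $P_j,u_j,H\in\Pi_\nu$, with $H>0$ on $\Omega$. Then*
$$
\frac1H\sum_{j=1}^J P_j\,(u_j)_+^{k+1}\tag{1}
$$
*is a $C^k$-limit of networks with two hidden layers, of widths $\binom{(k+5)\nu+d}{d}$ and $2(k+4)J$.*

### 2.2 Approximation with fixed size

**Theorem 1.** *For $f\in C^k(\Omega)$, the following are equivalent.*

*(i) $f$ is a pointwise limit of SignReLU networks of bounded size.*

*(ii) $f$ is piecewise rational.*

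*(iii) $f$ is a $C^k$-limit of SignReLU networks with two hidden layers and bounded width.*

In particular, every ReLU network, SignReLU network or pole-free rational network on $\Omega$, whatever its depth, is a uniform limit of two-hidden-layer SignReLU networks of fixed width. The theorem holds for all $k$, although $\rho$ is not twice differentiable. In the other direction, the exponentials in [1, Proposition 1] admit no accuracy-independent bound.

The main difficulty is at the boundaries of the pieces. A smoothed indicator would evaluate a formula outside its own piece, where that formula can be unbounded. We instead sample $f$ at $d+2$ nearby points, chosen so that one of them is always well inside a cell.

**Proposition 1.** *Let $f\in\mathcal R(\mathbf g,n)\cap C^k(\Omega)$, and put*
$$
\omega(\delta)=\max_{|\alpha|=k}\ \sup_{\|x-y\|_\infty\le2\delta}|D^\alpha f(x)-D^\alpha f(y)|.
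$$
*For each $0<\delta\le1/2$ there is a function $f_\delta$ of the form (1), with $J=2(d+2)M$ and $\nu=3(k+1)n$, such that*
$$
\|D^\beta(f-f_\delta)\|_\infty\le C\delta^{k-|\beta|}\omega(\delta),\qquad|\beta|\le k.
$$
*The constant $C$ does not depend on $\delta$.*

### 2.3 Optimal size and depth

**Theorem 2.** *Let $\mathbf g$ have $M$ cells, and let $V=\mathcal R(\mathbf g,n)\cap C^k(\Omega)$.*

*(i) Every $f\in V$ is a $C^k$-limit of networks with $\mathcal L=2$ and $\mathcal N\le C_{d,k}Mn^d$.*

*(ii) If $N<\dim V$, almost no $f\in V$ is a pointwise limit of networks of size at most $N$, whatever their depth. If $n\ge2(k+2)\deg h$, then $\dim V\ge c_dMn^d$.*

For $d=M=1$, this shows that the size $O(n)$ in [1, Lemma 2] is optimal. Its depth $O(n)$ drops to two once an arbitrarily small error is allowed.

On a large mesh the polynomial $h$ has large degree, and the following bound is better. It needs no assumption on shape regularity or on the number of simplices meeting at a point.

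**Theorem 3.** *Let $f\in C^k(\Omega)$ be a polynomial of degree at most $n$ on each simplex of a partition of $\Omega$ into $T$ simplices. Then $f$ is a $C^k$-limit of networks with $\mathcal L=2$ and $\mathcal N\le C_{d,k,n}T$.*

Two natural strengthenings of Theorem 1 are false.

**Proposition 2.** *(i) For small $\varepsilon$, a network with one hidden layer that approximates $1/(1+x_1^2)$ uniformly within $\varepsilon$ has width at least $c\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$.*

*(ii) For $d\ge2$, the piecewise rational $C^k$ function $x_1^{k+3}/(x_1^2+x_2^2)$, extended by zero, is not equal on $\Omega$ to any SignReLU network.*

### 2.4 Approximation of semialgebraic functions

Semialgebraic functions include the Euclidean norm, eigenvalues of symmetric matrices and distances to algebraic sets. Only two orders of growth occur in this class: the bounded one, and the following.

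**Theorem 4.** *Let $f\in C(\Omega)$ be semialgebraic and not piecewise rational. There are $c,C>0$, depending on $f$, such that for all small $\varepsilon$,*
$$
c\ln\ln\varepsilon^{-1}\le\mathcal N(f,\varepsilon)\le C\ln\ln\varepsilon^{-1}.
$$

The upper bound adapts root finding of the kind in [13] to continuous networks, and is uniform across all singularities of $f$. The lower bound holds for each individual function.

## 3 Conclusion and further remarks

The accuracy-independent bounds of [1] extend to all continuous piecewise rational functions and to no other continuous functions. Two is the least depth that reaches this whole class. Within the semialgebraic functions, the next order of growth is $\ln\ln\varepsilon^{-1}$.

Our constructions rely on cancellation between large weights, and we make no claim about training. By Proposition 2(ii) and compactness, the weights cannot stay bounded in general. They can, however, be taken polynomial in $\varepsilon^{-1}$. Indeed, for fixed $f$ and architecture, the infimum of the admissible weight bounds is a semialgebraic function of $\varepsilon$, so fact (S4) below applies.

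## Appendix

We use these standard facts from real algebraic geometry [14].

- **(S1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set has finitely many connected components, each semialgebraic.
- **(S2)** Closures and semialgebraic images do not increase the dimension of a semialgebraic set. If a projection of such a set has dimension at most $a$ and all its fibers have dimension at most $b$, the set has dimension at most $a+b$.
- **(S3)** A semialgebraic function satisfies a nonzero polynomial equation $P(x,f(x))=0$, and is real analytic on a dense open semialgebraic subset of $\Omega$.
- **(S4)** A real semialgebraic function of $\varepsilon>0$ is $O(\varepsilon^{-C})$ as $\varepsilon\to0$, for some $C$.

### A Basic properties of SignReLU nets

**Proof of Lemma 1.** Delete the neurons that have no nonzero outgoing weight. At most $N$ remain. List them in order of evaluation, and prescribe for each whether its input is $\ge0$ or $\le0$.

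We claim that, where the first $j$ prescriptions hold, the coordinates of $x$ and the first $j$ neuron outputs have a common denominator $Q_j>0$, with all degrees at most $2^j$. This holds for $j=0$ with $Q_0=1$.

The next neuron has input $P/Q_j$, so its prescription is $P\ge0$ or $P\le0$. In the first case its output is $P/Q_j$. In the second it is $P/(Q_j-P)$, and we take $Q_{j+1}=Q_j(Q_j-P)>0$. Degrees at most double, which proves the claim. The output layer is affine and preserves the bounds. ∎

**Proof of Lemma 2.**

**Step 1: The first layer.** This step follows the idea of [5]. Put $D=(k+5)\nu$ and choose $\binom{D+d}{d}$ points $a_i$ at which interpolation from $\Pi_D$ is uniquely solvable. For small $\lambda>0$ and $x\in\Omega$,
$$
1+\rho(\lambda a_i\cdot x-1)=\frac1{2-\lambda a_i\cdot x}
=\sum_\beta\kappa_\beta\lambda^{|\beta|}a_i^\beta x^\beta,
\qquad\kappa_\beta=\frac{|\beta|!}{2^{|\beta|+1}\beta!}.
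$$
Given $|\alpha|\le D$, choose $c_i$ so that $\sum_ic_ia_i^\beta$ is $1$ for $\beta=\alpha$ and $0$ for all other $|\beta|\le D$. The corresponding combination, divided by $\kappa_\alpha\lambda^{|\alpha|}$, is $x^\alpha+O(\lambda)$ in $C^k(\Omega)$. Thus one first layer supplies smooth approximations to all of $\Pi_D$.

**Step 2: A one-sided reciprocal.** For $\eta>0$,
$$
t+\eta\rho(-t/\eta)=\frac{t_+^2}{t_++\eta}.\tag{2}
$$
Define
$$
G_\eta(t)=\frac{t_+^{k+2}}{\prod_{i=1}^{k+3}(t_++i\eta)}=\eta^{-1}G_1(t/\eta).
$$
This function is $C^{k+1}$. Expand $t^k/\prod_i(t+i\eta)$ in partial fractions and apply (2). This writes $G_\eta$ as a combination of $k+3$ neurons and the identity. On a bounded interval the identity is $\rho(t+B)-B$ for large $B$, so $k+4$ neurons realize $G_\eta$ exactly.

Put $E(z)=z^{k+3}G_1'(z)+z_+^{k+1}$. It is $C^k$, vanishes for $z\le0$, and is rational without poles on $[0,\infty)$. Since $G_1'(z)=-z^{-2}+O(z^{-3})$ at infinity, we have $|E^{(j)}(z)|\le C(1+|z|)^{k-j}$ for $j\le k$. Now
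$$
t^{k+3}G_\eta'(t)+t_+^{k+1}=\eta^{k+1}E(t/\eta),
$$
and the $j$th derivative of the right side is bounded by $C\eta(\eta+|t|)^{k-j}$. Therefore, as $\eta\to0$,
$$
-t^{k+3}G_\eta'(t)\longrightarrow t_+^{k+1}\quad\text{in }C^k\text{ on bounded intervals}.\tag{3}
$$

**Step 3: The second layer.** Consider one term $Pu_+^{k+1}/H$ of (1). Set
$$
t=uH,\qquad R=-Pu^{k+3}H.
$$
Both polynomials belong to $\Pi_D$. Since $H>0$, (3) gives
$$
R\,G_\eta'(t)=-\frac{P}{H^{k+2}}\,t^{k+3}G_\eta'(t)\longrightarrow\frac{Pu_+^{k+1}}H\quad\text{in }C^k(\Omega).
$$
For fixed $\eta$, the function $G_\eta'$ is $C^k$. Hence, as $\tau\to0$,
$$
\frac{G_\eta(t+\tau R)-G_\eta(t)}\tau=R\int_0^1G_\eta'(t+s\tau R)\,ds\longrightarrow R\,G_\eta'(t)\quad\text{in }C^k(\Omega).
$$
Finally, replace $t$ and $t+\tau R$ on the left by their approximations from Step 1. The result is a $C^k$ function realized with $2(k+4)$ second-layer neurons. Choose first $\eta$, then $\tau$, then $\lambda$ small enough, and sum over the $J$ terms. ∎

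### B Proof of Proposition 1

For $x\in\Omega$ and $0<\delta\le1/2$, let
$$
Q(x,\delta)=(1-\delta)x+\delta\Omega,\qquad\mu(x,\delta)=\max_{Q(x,\delta)}|h|>0.
$$
The cube $Q(x,\delta)$ lies in $\Omega$, contains $x$, and has side $2\delta$.

Sampling around a point to avoid the zeros of a polynomial is familiar from Hörmander's construction of fundamental solutions [15]. A dimension count, in the manner of the test sequences of Heintz and Schnorr [16], makes the number of samples independent of the degree.

**Lemma 3.** *Let $h$ be a nonzero polynomial. For almost every choice of $v_1,\dots,v_{d+2}\in(-\frac12,\frac12)^d$ there is $c>0$ such that*
$$
\max_l|h((1-\delta)x+\delta v_l)|\ge c\,\mu(x,\delta)
$$
*for all $x\in\Omega$ and $0<\delta\le1/2$.*

**Proof.** The polynomials $v\mapsto h((1-\delta)x+\delta v)/\mu(x,\delta)$ form a semialgebraic family with $d+1$ parameters. Its closure $A$ is compact and has dimension at most $d+1$. Every member of $A$ has supremum norm one on $\Omega$, so its zero set has dimension at most $d-1$. By (S2), the set
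$$
\{(p,v_1,\dots,v_{d+2}):p\in A,\ p(v_1)=\dots=p(v_{d+2})=0\}
$$
has dimension at most $d+1+(d+2)(d-1)=d(d+2)-1$. Its projection to the tuples $(v_l)$ is therefore a null set. For any other tuple, $p\mapsto\max_l|p(v_l)|$ has a positive minimum on $A$. ∎

**Proof of Proposition 1.** Fix a tuple from Lemma 3. Write $y_l=y_l(x)=(1-\delta)x+\delta v_l$, and set
$$
H=\sum_lh(y_l)^{2k+2}>0,\qquad w_l=\frac{h(y_l)^{2k+2}}H.
$$
As in Whitney's extension method, we blend Taylor polynomials:
$$
f_\delta=\sum_lw_l\,T_lf,\qquad
T_lf(x)=\sum_{|\alpha|\le k}\frac{D^\alpha f(y_l)}{\alpha!}(x-y_l)^\alpha.
$$

**Step 1: The form of $f_\delta$.** For $S\subset\{1,\dots,m\}$ put $g_S=\prod_{j\in S}g_j$. Products of coordinates span all functions on $\{\pm1\}^m$. Hence some $M$ of the functions $\operatorname{sign}g_S$, indexed by $S\in\mathcal B$, form a basis of the functions that are constant on each cell.

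For $|\alpha|\le k$, the function $h^{k+1}D^\alpha f$ is a polynomial of degree at most $(k+1)n$ on each cell. So, where $h\ne0$,
$$
h^{2k+2}D^\alpha f=\sum_{S\in\mathcal B}p_{\alpha,S}\,(h/g_S)^{k+1}\,g_S^{k+1}\operatorname{sign}g_S,
\qquad p_{\alpha,S}\in\Pi_{(k+1)n}.
$$
Here $h/g_S$ is a polynomial, and
$$
u^{k+1}\operatorname{sign}u=u_+^{k+1}+(-1)^k(-u)_+^{k+1}.
$$
Substituting $y_l$ and collecting terms gives (1), with $u_j=\pm g_S(y_l)$ and the stated $J$ and $\nu$. The identity holds on a dense set, hence everywhere by continuity. In particular, $f_\delta\in C^k(\Omega)$.

**Step 2: Reduction to a remainder.** By continuity, it suffices to estimate the error at points $x_0$ with all $h(y_l(x_0))\ne0$. Below, constants do not depend on $x_0$ or $\delta$.

Put $Q=Q(x_0,\delta)$ and $\mu=\mu(x_0,\delta)$. Let $\pi$ be the Taylor polynomial of $f$ of order $k$ at $x_0$, and let $e=f-\pi$. Then
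$$
|e|\le C\delta^k\omega(\delta)\quad\text{on }Q.\tag{4}
$$
Since $T_l\pi=\pi$ and $\sum_lw_l=1$,
$$
D^\beta(f_\delta-f)(x_0)=\sum_lD^\beta(w_l\,T_le)(x_0),\qquad|\beta|\le k.\tag{5}
$$

**Step 3: Estimating one summand.** Fix $l$, and put $y=y_l(x_0)$ and $\theta=|h(y)|/\mu\in(0,1]$. Equivalence of norms on $\Pi_n$, rescaled to $Q$, gives $|D^\gamma h|\le C\mu\delta^{-|\gamma|}$ on $Q$. Lemma 3 gives $H(x_0)\ge c\mu^{2k+2}$. The product and quotient rules then yield
$$
|D^\gamma w_l(x_0)|\le C\theta^{2k+2-|\gamma|}\delta^{-|\gamma|},\qquad|\gamma|\le k.\tag{6}
$$

Let $B$ be the cube with center $y$ and side $c'\theta\delta$. For a small constant $c'$, it lies in the interior of $Q$, because $v_l\in(-\frac12,\frac12)^d$. The gradient bound for $h$ also ensures that
$$
\tfrac12|h(y)|\le|h|\le\tfrac32|h(y)|\quad\text{on }B.
$$
Thus $B$ lies in one cell, and $he$ is a polynomial of degree at most $n+k$ on $B$. By (4), it is bounded there by $C|h(y)|\delta^k\omega(\delta)$. Apply equivalence of norms on $B$ to $he$ and to $h$, and then use the quotient rule. This gives
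$$
|D^\gamma e(y)|\le C\delta^k\omega(\delta)(\theta\delta)^{-|\gamma|},\qquad|\gamma|\le2k.
$$
Since $x-y_l=\delta(x-v_l)$, it follows that
$$
|D^\gamma T_le(x_0)|\le C\theta^{-k-|\gamma|}\delta^{k-|\gamma|}\omega(\delta),\qquad|\gamma|\le k.\tag{7}
$$
By (6), (7) and Leibniz's rule, each summand in (5) is bounded by
$$
C\theta^{k+2-|\beta|}\delta^{k-|\beta|}\omega(\delta)\le C\delta^{k-|\beta|}\omega(\delta).\qquad∎
$$

### C Proof of Theorems 1–3 and Proposition 2

**Lemma 4.** *Suppose $f\in C(\Omega)$ satisfies $\prod_a(q_af-p_a)=0$ for finitely many pairs of polynomials $(p_a,q_a)\ne(0,0)$. Then $f$ is piecewise rational.*

**Proof.** Let $h_0$ be the product of the nonzero polynomials among $p_a$, $q_a$ and $p_aq_b-p_bq_a$. Where $h_0\ne0$, the value of $f$ is that of some $p_a/q_a$ with $q_a\not\equiv0$, and distinct rational functions in this list take distinct values. By continuity, $f$ equals one of them on each component of $(-1,1)^d\setminus\{h_0=0\}$.

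By (S1), finitely many nonzero polynomials describe these components. Take them, together with $h_0$, as $\mathbf g$. Each cell then lies in one component, and $hf$ is a polynomial on it. ∎

**Proof of Theorem 1.** Proposition 1 and Lemma 2 show that (ii) implies (iii), and clearly (iii) implies (i).

Suppose that networks $\Phi_i$ of size at most $N$ converge pointwise to $f$. By Lemma 1, repeating factors if necessary,
$$
\prod_{a=1}^{2^N}(q_{a,i}\Phi_i-p_{a,i})=0
$$
for nonzero pairs of polynomials in $\Pi_{2^N}$. Normalize the coefficient vector of each pair to have length one, and pass to a subsequence along which all pairs converge. The limiting identity satisfies the hypothesis of Lemma 4, which gives (ii). ∎

**Proof of Theorem 2.** Proposition 1 and Lemma 2 give hidden layers of widths at most $C_{d,k}n^d$ and $4(k+4)(d+2)M$. This proves (i).

For (ii), choose $\dim V$ points at which evaluation is a bijection $V\to\mathbb R^{\dim V}$. After the deletion made in the proof of Lemma 1, networks of size at most $N$ have finitely many underlying graphs. Their value vectors thus lie in a finite union of semialgebraic images of $\mathbb R^N$. By (S2), the closure of this union is a null set if $N<\dim V$.

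Now choose an arbitrary polynomial $p_U\in\Pi_{\lceil n/2\rceil}$ for each cell $U$, and let $f=h^{k+1}p_U$ on $U$. Expanding in the basis $\operatorname{sign}g_S$, as in Appendix B, shows that $f$ extends to a $C^k$ function. If $n\ge2(k+2)\deg h$, then $f\in V$. Hence $\dim V\ge M\binom{\lceil n/2\rceil+d}{d}\ge c_dMn^d$. ∎

**Proof of Theorem 3.** Let $f=p_j$ on the simplex $S_j$. Let $\kappa(v)=c\prod_i(1-v_i^2)_+^{k+1}$ have integral one, and define
$$
F_j(x)=\int_\Omega(p_j\mathbf 1_{S_j})((1-\delta)x+\delta v)\,\kappa(v)\,dv.
$$
Each $F_j$ is $C^k$ because $\kappa$ is. Moreover $\sum_jF_j\to f$ in $C^k(\Omega)$ as $\delta\to0$.

The value $F_j(x)$ is the integral of a polynomial in $(x,v)$ over a polytope in $v$. This polytope has $3d+1$ constraints, with fixed normals and right-hand sides affine in $x$. Any $d$ independent constraints determine a candidate vertex, which is affine in $x$. So the slack of each constraint at each candidate vertex is affine in $x$ as well. Let $\mathbf g$ list the slacks that are not identically zero. Their number is bounded in terms of $d$.

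On each cell of $\mathbf g$, which is convex, the polytope has a fixed combinatorial type. If it has empty interior, then $F_j=0$ on the cell. Otherwise, subdivide it barycentrically, using the average of the vertices of each face. The resulting simplices have vertices affine in $x$ and constant orientations. Hence $F_j$ is a polynomial of degree at most $n+2d(k+1)+d$ on the cell.

Theorem 2(i) now applies to each $F_j$, with size bounded in terms of $d,k,n$ alone. Add the $T$ networks. ∎

**Proof of Proposition 2.** (i) Restrict a network of width $W$ to the first coordinate axis. It has at most $W$ breakpoints. On some interval $I\subset[-1,1]$ of length at least $2/(W+1)$ it therefore equals $p/q$, where $\deg p\le W+1$, $\deg q\le W$, and $q$ has only real zeros.

The polynomial $r=q-(1+x^2)p$ satisfies $|r|\le2\varepsilon|q|$ on $I$, and $r(\mathrm i)=q(\mathrm i)$. For real $a$ and $|x|\le1$ we have $|x-a|\le\sqrt2\,|\mathrm i-a|$. Hence $\max_I|q|\le2^{W/2}|q(\mathrm i)|$. Bernstein's bound for the growth of a polynomial off an interval gives
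$$
|q(\mathrm i)|=|r(\mathrm i)|\le(C/|I|)^{W+3}\max_I|r|\le(C(W+1))^{W+3}\varepsilon\,|q(\mathrm i)|.
$$
Since $q(\mathrm i)\ne0$, the claim follows.

(ii) The function is homogeneous of degree $k+1$ in $(x_1,x_2)$ and smooth where $(x_1,x_2)\ne0$, so it is $C^k$. Suppose it equals a network. The sets $E_a$ of Lemma 1 that contain the origin cover a neighborhood of it, so one of them has interior points in $\Omega$. For that set, $q_ax_1^{k+3}=p_a(x_1^2+x_2^2)$ identically. Then $x_1^2+x_2^2$ divides $q_a$, contradicting $q_a(0)>0$. ∎

### D Proof of Theorem 4

A *program* is a fixed sequence of steps on real registers. Each step loads a constant, copies a register, adds, subtracts, multiplies, divides (with $a/0=0$), or computes $\mathbf 1[a>0]$. Conditional assignments are made by multiplying by indicators. The order of the next bound is due to Renegar [13]. We prove the version that we need.

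**Lemma 5.** *Fix $D\ge0$ and $R\ge1$. For small $\eta>0$ there is a program with $O(1)$ registers and $O(\ln\ln\eta^{-1})$ steps with the following property. From the coefficients of a real univariate polynomial $P$ of degree $D$, it produces $O(1)$ numbers such that every zero of $P,P',\dots,P^{(D)}$ in $[-R,R]$ is within $\eta$ of one of them.*

**Proof.** We use induction on $D$, the case $D=0$ being trivial. Compute the list for $P'$ with accuracy $\eta/4$, and append $\pm R$. Let $y\in[-R,R]$ be a zero of $P$ at distance more than $\eta$ from this list, with nearest entries $z_-<y<z_+$.

Put $a=z_-+\eta/2$ and $b=z_+-\eta/2$. On $[a,b]$, the derivative $P'$ has no zero, and $P''$ has no zero or vanishes identically. So $|P'|$ is monotone there. After a reflection we may assume that it is nondecreasing.

Let $\Delta=y-a\in[\eta/2,2R]$. Since $|P'|\le|P'(y)|$ on $[a,y]$, equivalence of norms gives a constant $K\ge1$, depending only on $D$, with
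$$
|P''|\le K|P'(y)|/\Delta\quad\text{on }[y-\Delta,y+\Delta].
$$
At distance $e\le\Delta/(2K)$ from $y$ we thus have $|P'|\ge|P'(y)|/2$, and a Newton step leaves an error of at most $Ke^2/\Delta$. From such a starting point, $O(\ln\ln\eta^{-1})$ Newton steps reach accuracy $\eta$.

To find a starting point, note that for $t>0$ the inequality $t\le\Delta$ holds exactly when $a+t\le b$ and $P(a)P(a+t)\ge0$. Begin with $t=\eta/2$ and $\xi=4R/\eta$. Repeatedly replace $\xi$ by $\sqrt\xi$, and then replace $t$ by $\xi t$ if $\xi t\le\Delta$. This preserves $t\le\Delta\le\xi t$. The values of $\xi$ do not depend on $P$, so they are loaded as constants. After $O(\ln\ln\eta^{-1})$ rounds we have $\xi\le1+1/(2K)$, and $a+t$ is a suitable start.

Run this procedure and its reflection for every pair of entries, and append all the results. ∎

**Proof of the upper bound.** By (S3), $P(x,f(x))=0$ for some nonzero polynomial $P$. Apply Lemma 5 to $P(x,\cdot)$, with $R\ge\|f\|_\infty$ and $\eta=\varepsilon/3$. The relation $|z-f(x)|\le\eta$ is semialgebraic in $(x,z,\eta)$, so $O(1)$ further steps select an entry that satisfies it. The resulting program approximates $f$ within $\eta$ wherever the leading coefficient of $P(x,\cdot)$ is nonzero.

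By induction over the steps, there are a nonzero polynomial $h$ and a finite set of rational functions with the following property. Where $h(x)\ne0$, each register holds the value of one of these functions, and no nonzero function in the set has a zero or a pole. Include the leading coefficient of $P$ as a factor of $h$. On each compact set $\Omega_\kappa=\{x\in\Omega:|h(x)|\ge\kappa\}$ with $\kappa>0$, all register values are bounded, and the nonzero ones have modulus at least some $\kappa'>0$.

On $\Omega_\kappa$, each step is performed exactly by a network of bounded size:

- Products of bounded numbers, and quotients with denominator bounded below by a positive constant, are given by [1, Lemma 1].
- By (2), $z_+^2=(1+z)(z+\rho(-z))$. With $z=a/\kappa'$, the indicator is $\mathbf 1[a>0]=2z_+^2-4(z-\frac12)_+^2+2(z-1)_+^2$.
- A general quotient is $a/b=ab/(b^2+1-\mathbf 1[b^2>0])$.
- An idle register is carried across a layer by $\rho(a+B)-B$.

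We obtain a network $\Psi$ of bounded width and size $O(\ln\ln\varepsilon^{-1})$, with $|\Psi-f|\le\varepsilon/3$ on $\Omega_\kappa$. The size bound does not depend on $\kappa$.

We remove the exceptional set by the median device of [17, 18]. Choose $\delta$ so that $f$ varies by at most $\varepsilon/3$ on every $Q(x,\delta)$. Choose $2d+3$ points $v_l$ such that any $d+2$ of them satisfy Lemma 3. Since $\min_x\mu(x,\delta)>0$, there is $\kappa>0$ such that, for every $x$, at most $d+1$ of the points $y_l(x)$ lie outside $\Omega_\kappa$. The median of the values $\Psi(y_l(x))$ is then within $2\varepsilon/3$ of $f(x)$.

These values are bounded on $\Omega$, and the median is continuous and piecewise linear. After rescaling, Theorem 1 approximates it within $\varepsilon/3$ with size depending only on $d$. ∎

**Proof of the lower bound.** We use a quantitative form of Gonchar's principle that very fast rational approximation forces a function to be single-valued [19].

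**Step 1: Restriction to a line.** By (S1), (S3) and Lemma 4, there is a point $x_0$ near which $f$ is analytic and not rational. Write $f(x_0+tv)=\sum_jf_j(v)t^j$, where the $f_j$ are polynomials.

Suppose this series is rational in $t$ for every $v$. Then each Hankel matrix $(f_{i+j}(v))_{i,j\ge0}$ has finite rank. The sets where the rank is at most $s$ are algebraic and cover $\mathbb R^d$, so one of them is all of $\mathbb R^d$. Hence there are polynomials $c_0,\dots,c_s$, not all zero, with $\sum_ic_if_{i+j}=0$ for every $j\ge0$. This makes
$$
\Big(\sum_ic_i(v)t^{s-i}\Big)f(x_0+tv)
$$
a polynomial in $(t,v)$. Fixing a small $t\ne0$ for which the first factor is not identically zero shows that $f$ is rational near $x_0$, a contradiction.

So some restriction $\phi(t)=f(x_0+tv)$ is algebraic and not rational. Continuation along a suitable loop gives a different branch $\tilde\phi$. Fix a short closed real interval $I$ on which $\phi\ne\tilde\phi$, such that both branches are holomorphic within distance $5|I|$ of $I$. Fix also a finite chain of discs that carries out this continuation, starting from that neighborhood.

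**Step 2: Propagation of smallness.** Let a network of size at most $N$, with $N\ge1$, approximate $f$ within $\varepsilon<1$. On our line, the nonzero polynomials defining the sets in Lemma 1 have at most $N4^N$ zeros in total. So the network equals some $p/q$, with degrees at most $n=2^N$, on an interval $I'\subset I$ of length at least $8^{-N}|I|$.

Normalize so that $\max_I(|p|+|q|)=1$, and put $r=q\phi-p$. Then $|r|\le\varepsilon$ on $I'$. Bernstein's growth bound gives $|r|\le C^n$ within distance $4|I|$ of $I$ and along the chain.

Let $z_0$ be the midpoint of $I'$. The two-constants theorem, applied in the half-discs with diameter $I'$, gives $|r|\le C^n\varepsilon^c$ for $|z-z_0|\le|I'|/4$. The three-circles theorem with radii $|I'|/4$, $2|I|$ and $4|I|$ then gives
$$
|r|\le C^n\varepsilon^{c/N}\quad\text{for }|z-z_0|\le2|I|.
$$
This disc contains the fixed disc of radius $|I|$ about the midpoint of $I$. A fixed number of further three-circles estimates carries the bound along the chain. Thus
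$$
|q\phi-p|+|q\tilde\phi-p|\le C^n\varepsilon^{c/N}\quad\text{on }I.
$$
Since $|\phi-\tilde\phi|$ is bounded below on $I$, a bound of the same form holds for $|q|$, and then for $|p|$. The normalization forces $1\le C^n\varepsilon^{c/N}$. Hence $\ln\varepsilon^{-1}\le CN2^N$, which gives $N\ge c\ln\ln\varepsilon^{-1}$ for small $\varepsilon$. ∎
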